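# An aspect-ratio barrier for ghost-point multigrid on curved boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ghost-point discretization of the Dirichlet Poisson problem, with orthogonal projection and upwind quadratic interpolation, on Cartesian grids with two steps in a fixed ratio $R\ge2$. It is unstable on every bounded smooth domain. In 2D its maximum-norm stability constant is at least $ch^{-1/4}$. In 3D, and in 2D for $R=3$, the constant grows faster than every power of $1/h$, and the discrete solutions, if they exist, are unbounded for generic smooth boundary data. The same lower bounds hold for the accumulated error of multigrid cycles with lexicographic Gauss–Seidel and full weighting in the interior. No choice of relaxation parameters, and no amount of linear relaxation in a boundary strip of fixed width in cells, gives mesh-independent convergence in the maximum norm.

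## 1 Introduction

Multigrid (MG) solvers on unfitted Cartesian grids are attractive because they need no mesh generation. Their efficiency, however, depends on the equations next to the boundary. The classical remedy for boundary effects is extra relaxation in a thin strip [2]. Coco and Russo [6] use it for a ghost-point scheme in which the boundary condition is imposed at the orthogonal projection of each ghost point.

Coco, Mazza and Semplice [5] replace the extra sweeps by local relaxation parameters, optimized through a Boundary Local Fourier Analysis (BLFA). They work with equal grid steps and state that the extension to unequal steps is easy. They also suggest improving the parameters with further geometric information.

Stability of the underlying scheme was analysed in [4] for intervals and rectangular geometry. Ill-conditioned extrapolation of individual ghost values is discussed in [1, 7], and better conditioned stencils are designed in [3]. For related ghost-cell methods, rectangular cells are known to enlarge the stencil, which motivates the shifting technique of [11, 10]. We know of no earlier proof that the scheme of [6] is unstable or fails to converge on a smooth domain.

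Here we show that the direct extension of [5] to grids of aspect ratio $R\ge2$ fails for Dirichlet conditions, however the parameters are improved.

- On a suitable oblique half-space, the BLFA amplification factor exceeds one for all positive parameters on the two layers of ghost points (Proposition 1).
- On every bounded smooth planar domain, the stability constant is at least $ch^{-1/4}$. So is the accumulated error of every cycle in the class of Definition 1 (Theorem 1).
- In 3D, and in 2D for $R=3$, both quantities grow faster than every power of $1/h$, and the scheme does not converge for generic smooth data (Theorems 2 and 3).

The cause is neither a single small diagonal weight nor the familiar slowdown of point smoothers under anisotropy. A determinant coupling two layers of ghost points vanishes.

Determinant conditions of this kind come from normal-mode analysis [9]. To pass to curved boundaries we use Gaussian quasimodes, an idea taken from Davies [8] and, for matrices, from Trefethen and Chapman [12]. We prove the version that we need.

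The scheme and the cycles are defined in §2. Section 3 treats the 2D case, and §4 treats the 3D case and the planar ratio $R=3$. Conclusions are in §5.

## 2 Discretization and multigrid method

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain with $C^\infty$ boundary $\Gamma$. Consider
$$-\Delta u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma .$$
The grid has an arbitrary origin and steps $h_1=h$, $h_2=Rh$ and, in 3D, $h_3=R'h$. The ratios $R\ge2$ and $R'>0$ are fixed. Put
$$a_i=(h_2/h_i)^2,\qquad a=a_1=R^2,$$
with $a_3=0$ in 2D. We use index coordinates $X\in\mathbb Z^d$ and the shifts $T_iu(X)=u(X+\mathbf e_i)$.

Grid points in $\Omega$ are *internal*. Their neighbours outside $\Omega$ are *ghost points*. At internal points the equation is
$$M_hu=\sum_i a_i(2-T_i-T_i^{-1})u=h_2^2f .$$

For a ghost point $G$, let $Q$ be its orthogonal projection onto $\Gamma$ in physical space. The equation at $G$ sets the tensor quadratic interpolant on the upwind $3^d$-point stencil equal to $g$ at $Q$. If the inward normal has nonnegative components and $Q-G=(\eta_1,\dots,\eta_d)$ in index coordinates, it reads
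$$(M_hu)(G)=\prod_i q_{\eta_i}(T_i)\,u(G)=g(Q),$$
where
$$q_t(z)=\tfrac{(1-t)(2-t)}2+t(2-t)z-\tfrac{t(1-t)}2z^2 .\tag{1}$$
We need this rule only where the stencil encloses $Q$ and consists of internal and ghost points. Any other stencil may be used elsewhere.

The *stability constant* is
$$\mathcal C_h=\sup\{\|u\|_\infty:\ M_hu=0\text{ at internal points},\ |M_hu|\le1\text{ at ghost points}\}.$$
It is infinite if $M_h$ is singular. Its continuous counterpart equals $1$.

Fix integers $\nu_1,\nu_2,n_0$. The *strip* consists of the ghost points and the internal points within distance $n_0h$ of $\Gamma$. Let $H=(T_1^{-1}+2+T_1)/4$.

**Definition 1.** An *admissible cycle* consists of $\nu_1$ lexicographic Gauss–Seidel sweeps on the internal points, a coarse-grid correction, and $\nu_2$ further sweeps. Any number of boundary steps may be inserted before, between or after these.

- A boundary step adds to the iterate an arbitrary linear function of the residual on the strip.
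- The coarse-grid correction adds an arbitrary linear function of the residual $r$ on the strip and of the values $Hr(X)$ at internal points with $X_1$ even.

This class contains the two-grid, V- and W-cycles of [5] with any parameter $\Delta\tau$ at each ghost point. It also allows extra boundary sweeps, exact solves on the strip, and semi-coarsening in the direction of $h_1$.

If $E_h$ is the error propagation matrix of the cycle, its *accumulated error* is
$$\mathcal S_h=\sum_{n\ge0}\|E_h^n\|_\infty .$$
Mesh-independent convergence, $\|E_h^n\|_\infty\le C\rho^n$ with $\rho<1$, requires $\mathcal S_h$ to be bounded.

Below, constants may depend on $\Omega,R,R',\nu_1,\nu_2,n_0$. They do not depend on $h$, the grid origin, or the linear functions in Definition 1. The pairing $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_1$ are unweighted sums.

## 3 Two-dimensional case

The lemmas of this section are reused in §4, so we carry the third coordinate along. It is to be omitted when $d=2$.

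### 3.1 Oblique boundaries: BLFA

Use the coordinates $k=X_1+2X_2$ and $Y=(X_2,X_3)$, and consider the domain
$$\{k>1+\delta\},\qquad 0\le\delta<1 .$$
For $R=2$ its boundary is inclined at $45^\circ$. The internal points have $k\ge2$, and the ghost points form the layers $k=0$ and $k=1$.

The physical normal has index components proportional to $(1/h_1^2,2/h_2^2,0)$. Hence
$$Q-G=(s_k,t_k,0)=(1+\delta-k)(\sigma_1,\sigma_2,0),\qquad \sigma_1=\frac a{a+4},\quad\sigma_2=\frac2{a+4}.$$

On functions $u(k)\varphi(Y)$ with $\varphi(Y)=w^{X_2}(-1)^{X_3}$, the scheme acts as a banded matrix $\widehat M(\delta,w)$ on sequences $(u(k))_{k\ge0}$. Applied to $u(k)=z^k$, its rows $0$ and $1$ give
$$\Phi_0(z)=q_{s_0}(z)\,q_{t_0}(wz^2),\qquad \Phi_1(z)=z\,q_{s_1}(z)\,q_{t_1}(wz^2).$$
Each row $k\ge2$ gives $\Lambda(z)z^k$, where
$$\Lambda(z)=2a+2+4a_3-a(z+z^{-1})-wz^2-(wz^2)^{-1}.$$
When $w=\pm1$, write the zeros of $\Lambda$ as $\lambda_1^{\pm1},\lambda_2^{\pm1}$ with $|\lambda_1|\le|\lambda_2|\le1$. Put
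$$F=\Phi_0/\Phi_1,\qquad D=F(\lambda_1)-F(\lambda_2).$$

**Definition 2.** A pair $(\delta_*,w)\in(0,1)\times\{\pm1\}$ is *critical* if:

1. the $\lambda_j$ are real, $|\lambda_1|<\lambda_2$, and $\Phi_1(\lambda_j)\ne0$;
2. $F(\lambda_1)=F(\lambda_2)=:F_*$;
3. the polynomial $N=\Phi_0-F_*\Phi_1$ satisfies $N(1/\lambda_j)\neq0$ for some $j$ with $w\lambda_j<0$.

We use the abbreviations
$$\alpha_t=\frac{\partial_tq_t}{q_t},\qquad \beta_t=\frac{z\,\partial_zq_t}{q_t},\qquad \hat q_t(z)=\frac{q_t(z)}{q_t(0)}=1+\frac{2t}{1-t}z-\frac t{2-t}z^2 .$$

**Lemma 1.** *Let $0\le t\le1$ and $-1<z\le1$.*

1. *$q_t(z)$ is nonincreasing in $t$ and nondecreasing in $z$. It is positive if $z>0$.*
2. *$\alpha_t(z)$ is nonincreasing in $t$ as long as $q_t(z)>0$.*
3. *If $z>0$, then $\beta_t(z)$ and $\hat q_t(z)$ are nondecreasing in $t\in[0,\frac12]$.*

*Proof.* With $y=1-z\in[0,2)$ we have
$$q_t=1-ty-\tfrac12t(1-t)y^2,\qquad \partial_tq_t=-y+(t-\tfrac12)y^2\le0,\qquad \partial_zq_t=t+t(1-t)y\ge t.\tag{2}$$
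Positivity for $z>0$ follows from (1). The second claim follows from
$$(\partial_tq_t)^2-q_t\,\partial_t^2q_t=(1-t)y^3+\big(\tfrac14-\tfrac12t(1-t)\big)y^4\ge0 .$$
For the third, $\partial_zq_t$ increases with $t\le\frac12$ while $q_t$ does not, and $\partial_t\hat q_t=2z/(1-t)^2-2z^2/(2-t)^2\ge0$. $\square$

**Lemma 2.** *Let $R\ge2$ and $w=1$. Then $D$ has exactly one zero $\delta_*$ in $(0,4/a)$. At this zero $\partial_\delta D>0$, and $(\delta_*,1)$ is critical.*

*Proof.* With $Z=z+1/z$, the equation $\Lambda=0$ becomes $Z^2+aZ=2a+4+4a_3$. Its roots are $Z_2\ge2$ and $Z_1=-a-Z_2$. Thus $\lambda_1=-x$ with $x+1/x\ge a+2$, and $x<\lambda_2\le1$. Moreover $\lambda_2=1$ exactly when $d=2$. It follows that
$$x<\tfrac15,\qquad ax<1,\qquad 1-\sigma_1=\frac4{a+4}\ge\frac{4x}{(1+x)^2}>2.75\,x.\tag{3}$$
From (1), for $0\le s\le1$,
$$q_s(-x)\ge\tfrac{1-s}2-x-\tfrac{x^2}8\ge\tfrac12(1-s-2.05\,x).\tag{4}$$

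For $0\le\delta\le4/a$ we have $\frac12\le s_0\le1$, $s_1\le\frac12$ and $t_1<t_0\le\frac12$. Since $q_{s_1}(-x)\ge q_{1/2}(-x)>0$,
$$\Phi_1(\lambda_1)<0<\Phi_1(\lambda_2),\qquad F(\lambda_2)>0.\tag{5}$$

*Change of sign.* At $\delta=0$ we have $s_0=\sigma_1$, so $q_{s_0}(-x)>0$ by (3) and (4). Hence $F(\lambda_1)<0$ and $D<0$.

At $\delta=4/a$ we have $q_{s_0}(z)=z$, so $F(z)$ is a positive constant times
$$\frac{\hat q_{t_0}(z^2)}{\hat q_{s_1}(z)\,\hat q_{t_1}(z^2)},\qquad t_1<t_0=\frac2a\le s_1=\frac4{a+4}.$$
At $z=-x$ this quotient exceeds $1$, because $\hat q_{t_0}(x^2)\ge\hat q_{t_1}(x^2)$ and $0<\hat q_{s_1}(-x)<1$. At $z=\lambda_2$ it is at most $1$, because $\hat q_{t_0}(z^2)\le\hat q_{s_1}(z)$ and $\hat q_{t_1}(z^2)\ge1$. Hence $D>0$.

*Derivative at a zero.* At any zero of $D$, (5) forces $q_{s_0}(-x)<0$. We have
$$\partial_\delta\log F(\lambda_j)=\sigma_1A_1+\sigma_2A_2,\tag{6}$$
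where
$$A_1=\alpha_{s_0}(\lambda_j)-\alpha_{s_1}(\lambda_j),\qquad A_2=\alpha_{t_0}(w\lambda_j^2)-\alpha_{t_1}(w\lambda_j^2).$$
For $j=2$, (6) is nonpositive by Lemma 1. For $j=1$ the same lemma gives
$$\alpha_{s_0}(-x)\ge0,\quad \alpha_{s_1}(-x)\le\alpha_0(-x)<-\tfrac32,\quad \alpha_{t_0}(x^2)\ge\alpha_{1/2}(x^2)\ge-\tfrac83,\quad\alpha_{t_1}(x^2)\le0 .$$
As $\sigma_1\ge\frac12$ and $\sigma_2\le\frac14$, (6) exceeds $\frac34-\frac23>0$. So $\partial_\delta D>0$ at every zero, and the zero is unique.

*Condition 3.* At $\delta_*$, (4) gives $1-s_0<2.05x$. By (3),
$$s_1=s_0-\sigma_1>0.7x,\qquad t_1=2s_1/a>1.4x^2 .$$
Let $\zeta=-1/x$ and use the first formula in (2).

For $q_t(\zeta)$ we have $y=1+1/x>6$. Thus $q_{s_0}(\zeta)\le1-y/2<0$ and $q_{s_1}(\zeta)\le1-s_1y(1+y/4)<0$.

For $q_t(\zeta^2)$ we have $-y=x^{-2}-1>24$. For $t=t_0,t_1$ this gives $t|y|>1$, and so $q_t(\zeta^2)\le1-t|y|(|y|/4-1)<0$.

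Therefore $\Phi_0(\zeta)>0>\Phi_1(\zeta)$. Since $F_*>0$, we get $N(\zeta)>0$. $\square$

The BLFA of [5] solves the internal equations exactly and then relaxes the ghost values. Here it acts on the pair $(u(0),u(1))$, with one parameter $\Delta\tau_k$ for each layer. Every rule based on the local geometry has this form on the half-space.

**Proposition 1.** *Let $R\ge2$, $w=1$ and $\delta_*<\delta<4/a$. For all $\Delta\tau_0,\Delta\tau_1>0$, the BLFA amplification matrix has a real eigenvalue greater than $1$.*

*Proof.* The bounded solutions of the internal equations are spanned by $\lambda_1^k$ and $\lambda_2^k$. The amplification matrix is therefore $I-\operatorname{diag}(\Delta\tau_0,\Delta\tau_1)\Sigma$, where $\Sigma$ maps $(1,\lambda_j)$ to $(\Phi_0(\lambda_j),\Phi_1(\lambda_j))$. By (5) and Lemma 2,
$$\det\Sigma=\frac{\Phi_1(\lambda_1)\Phi_1(\lambda_2)}{\lambda_2-\lambda_1}\,D<0 .$$
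So the real $2\times2$ matrix $\operatorname{diag}(\Delta\tau_0,\Delta\tau_1)\Sigma$ has a negative eigenvalue. $\square$

For curved domains we need a null vector of the transpose.

**Lemma 3.** *At a critical pair there is a sequence $\ell_0$ with $\widehat M^T\ell_0=0$, $\ell_0(0)=1$, and*
$$\ell_0(k)=C_1\lambda_1^k+C_2\lambda_2^k\quad\text{for large }k .$$
*Moreover $C_j\ne0$ for some $j$ with $w\lambda_j<0$.*

*Proof.* Every sequence $\ell$ satisfies the identity of formal series
$$\sum_{k\ge0}(\widehat M^T\ell)(k)z^k=\ell(0)\Phi_0(z)+\ell(1)\Phi_1(z)+\Lambda(z)\sum_{k\ge2}\ell(k)z^k.\tag{7}$$
Define $\ell_0$ by
$$\sum_k\ell_0(k)z^k=1-F_*z-N(z)/\Lambda(z).$$
Since $1/\Lambda=O(z^2)$ at the origin, (7) gives $\widehat M^T\ell_0=0$. The polynomial $N$ vanishes at $\lambda_1$ and $\lambda_2$. So $N/\Lambda$ has at most simple poles, at $1/\lambda_1$ and $1/\lambda_2$, also when $\lambda_2=1$. Partial fractions and condition 3 give the remaining claims. $\square$

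### 3.2 Non-rectangular domains

Every smooth boundary contains a long piece that is close to the critical half-space. Put $\varepsilon=h^{1/4}$.

**Lemma 4.** *Let $0<\delta_*<1$ and let $h$ be small. After an integer shift of $k$, there are $Y_*,\kappa\in\mathbb R^{d-1}$ with the following properties. The $|\kappa_i|$ lie between two positive constants, and the sign of $\kappa_2$ can be prescribed. In the window*
$$W=\{|k|\le2\varepsilon^{-3/2},\ |Y-Y_*|\le2\varepsilon^{-3/2}\},$$
*the internal points are those with $k\ge2$, and the ghost points are those with $k\in\{0,1\}$. With $\xi=\varepsilon(Y-Y_*)$, each weight of a ghost equation in $W$ equals, for every $K\ge1$,*
$$b(\delta_*)+\varepsilon(\kappa\cdot\xi)\,b'(\delta_*)+\sum_{n=2}^K\varepsilon^np_n(\xi)+O\big(\varepsilon^{K+1}(1+|\xi|)^{C_K}\big).\tag{8}$$
*Here $b(\delta)$ is the corresponding weight on the half-space. The $p_n$ are polynomials whose degrees and coefficients are bounded independently of $h$.*

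*Proof.* In the coordinates $(hk,hY)$, the domain is a translate of a fixed smooth bounded domain. Let $p=A\varepsilon^2(\pm1,-1)$ with $A$ a large constant, and minimize $hk-p\cdot hY$ over $\overline\Omega$. In a ball of fixed radius about a minimizer,
$$\Omega=\{hk>\psi(hY)\}.$$
The derivatives of $\psi$ are bounded uniformly in $h$, and $\nabla\psi=p$ at the minimizer.

Move $hY_2$ by $\varepsilon^2$ from that point. For $A$ large, $\nabla\psi$ changes by at most $A\varepsilon^2/2$, so $\psi/h$ changes by at least $A/2>1$. Hence $\psi(hY_*)/h\in\delta_*+\mathbb Z$ at some point $Y_*$ on the way. Shift $k$ to make this value $1+\delta_*$, and put $\kappa=\varepsilon^{-2}\nabla\psi(hY_*)$. Then
$$\psi(hY)/h=1+\delta_*+\varepsilon\,\kappa\cdot\xi+O(\varepsilon^2|\xi|^2).$$
In $W$ this is $1+\delta_*+O(\varepsilon^{1/2})$, which gives the classification of the points.

In $W$ we also have $\nabla\psi=\varepsilon^2\kappa+O(\varepsilon^{5/2})$, with $\kappa_3<0$. So all components of the inward normal are positive, and the stencil of $G$ is $G+\{0,1,2\}^d$.

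The displacement from a point to its projection is smooth near $\Gamma$ and vanishes on $\Gamma$. Therefore
$$Q-G=\big(\psi(hY)/h-k\big)\,V(hk,hY),$$
where $V$ has uniformly bounded derivatives. At the boundary point over $Y_*$ we have $V=(\sigma_1,\sigma_2,0)+O(\varepsilon^2)$. In particular the stencil encloses $Q$. The weights are polynomials in $Q-G$, and $hY=hY_*+\varepsilon^3\xi$. Taylor's formula for $\psi$ and $V$ now gives (8). $\square$

Next we construct residuals that activate neither the boundary steps nor the coarse grid, but are detected by $\ell_0$.

**Lemma 5.** *Fix a critical pair. There is a fixed Laurent polynomial $P$ in the shifts, and for small $h$ there is a depth $k_0=O(1)$, with the following properties. Let $X=(k_0,Y)$ with $|Y-Y_*|\le1/\varepsilon$, and let $r_X=P\mathbf 1_X$, where $\mathbf 1_X$ is the indicator of $X$.*

1. *From the initial guess $0$, any admissible cycle for $M_hu=r_X$ returns a function of size $O(1)$, supported within $O(1)$ cells of $X$.*
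2. *$\langle\ell_0\varphi,r_X\rangle=\gamma\,\varphi(Y)$, where $\gamma$ does not depend on $Y$ and $|\gamma|\ge c>0$.*

*Proof.* Write the internal stencil as $L-U$, with
$$L=\sum_ia_i(2-T_i^{-1}),\qquad U=\sum_ia_iT_i .$$
Suppose the residual is $Ly$, with $y$ supported away from the boundary. Then a Gauss–Seidel sweep adds $y$ and leaves the residual $Uy$.

Let a superscript $-$ denote the substitution $T_1\to-T_1$. Put $\nu=\nu_1+\nu_2$ and
$$J=HL^{\nu_2}U^{\nu_1},\qquad P=L^\nu J^- .$$
Take $k_0$ large, with the parity that makes $X_1$ odd. After $n\le\nu$ sweeps the residual is $L^{\nu-n}U^nJ^-\mathbf 1_X$. It vanishes on the strip, so the boundary steps do nothing.

Applying $H$ to the residual after $\nu_1$ sweeps gives $JJ^-\mathbf 1_X$. Since $JJ^-$ is even in $T_1$, this function vanishes wherever the first index is even. So the coarse-grid correction is also zero. This proves the first claim.

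By Lemma 3, for large $k_0$ we have
$$\gamma=P_1C_1\lambda_1^{k_0}+P_2C_2\lambda_2^{k_0},$$
where $P_j$ is the value of $P$ at $(T_1,T_2,T_3)=(\zeta,w\zeta^2,-1)$ with $\zeta=1/\lambda_j$. Take $j$ with $C_j\neq0$ and $w\lambda_j<0$. We check each factor of $P$ at this point.

- $L$ and $L^-$ are positive, because $|\lambda_j|\le1$.
- $H^-=-(1-\zeta)^2/(4\zeta)\ne0$. Indeed $\zeta<0$ if $w=1$, and $\Lambda(1)>0$ if $w=-1$.
- If $w=1$, then $U=L$ because $\Lambda(\zeta)=0$. Hence $U^-=U-2a\zeta>0$.
- If $w=-1$, then $U^-=-a\zeta-\zeta^2-a_3<0$.

Thus $P_jC_j\ne0$. As $|\lambda_1|\ne|\lambda_2|$, we get $\gamma\ne0$ for all large $k_0$. Fix two consecutive such depths and use the one of the required parity. $\square$

Both lower bounds will come from the inequality
$$|\langle\ell,M_hu\rangle|\le\|M_h^T\ell\|_1\|u\|_\infty .\tag{9}$$
We also use
$$\|u\|_\infty\le\mathcal S_h\,\|(I-E_h)u\|_\infty ,\tag{10}$$
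which follows from the Neumann series when $\mathcal S_h<\infty$. Here $(I-E_h)u$ is the output of one cycle with right-hand side $M_hu$ and initial guess $0$. If $M_h$ is singular, then $E_h$ fixes its null vectors and $\mathcal C_h=\mathcal S_h=\infty$. So we may assume that $M_h$ is invertible.

**Theorem 1.** *Let $d=2$ and $R\ge2$. On every bounded smooth domain, for all small $h$ and every admissible cycle,*
$$\mathcal C_h\ge c\,h^{-1/4},\qquad\mathcal S_h\ge c\,h^{-1/4}.$$

*Proof.* Use the critical pair of Lemma 2, for which $\varphi=1$ and $\lambda_2=1$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $k\ge0$ put
$$\ell=\chi(\varepsilon k)\,\chi(\xi)\,\ell_0(k),$$
and put $\ell=0$ elsewhere.

First apply the transpose of the half-plane operator to $\ell$. For bounded $k$ the result is $O(\varepsilon)$, because $\ell_0$ is a null vector. For larger $k$ the transpose is a sum of central second differences. It maps the cut-off constant $C_2$ to $O(\varepsilon^2)$, and the cut-off mode $C_1\lambda_1^k$ to $O(\varepsilon|\lambda_1|^k)$. These errors have sum $O(1)$.

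By (8), passing to $M_h$ changes $O(1/\varepsilon)$ relevant rows by $O(\varepsilon)$ each. Hence $\|M_h^T\ell\|_1\le C$.

Let $M_hu$ equal $\operatorname{sign}\ell$ at ghost points and $0$ at internal points. Then (9) gives $\|u\|_\infty\ge c/\varepsilon$, which is the first bound.

Next let $M_hu=\sum r_X$, summed over $|Y-Y_*|\le1/(2\varepsilon)$. By Lemma 5 and (9), again $\|u\|_\infty\ge c/\varepsilon$. By Lemma 5 and linearity, $\|(I-E_h)u\|_\infty\le C$. Now (10) gives the second bound. $\square$

## 4 Three-dimensional case

In 3D the mode of Lemma 2 alternates in $X_3$. It then decays exponentially into the domain, and this allows a far more accurate construction.

Call a critical pair *regular* if
$$\lambda_2<1,\qquad\partial_\delta D\ne0,\qquad\partial_wD\neq0 .$$
Here the simple zeros $\lambda_j$ are continued analytically in $w$.

### 4.1 Oblique boundaries: BLFA

Let $Z_j=\lambda_j+1/\lambda_j$. Differentiating $\Lambda(\lambda_j)=0$ at $w=\pm1$ gives
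$$\frac{w\,\partial_w\lambda_j}{\lambda_j}=\frac{-wZ_j}{a+2wZ_j},\qquad \frac{w\,\partial_w(w\lambda_j^2)}{w\lambda_j^2}=\frac a{a+2wZ_j}.$$
Therefore
$$w\frac{d}{dw}\log F(\lambda_j)=\frac{-wZ_jB_1+aB_2}{a+2wZ_j},\tag{11}$$
where
$$B_1=\beta_{s_0}(\lambda_j)-1-\beta_{s_1}(\lambda_j),\qquad B_2=\beta_{t_0}(w\lambda_j^2)-\beta_{t_1}(w\lambda_j^2).$$

**Lemma 6.** *For $d=3$ and $R\ge2$, the critical pair of Lemma 2 is regular.*

*Proof.* Only $\partial_wD\ne0$ remains to be shown. By Lemma 1, $B_2\ge0$ for both $j$. By (1),
$$z\,\partial_zq_{s_0}-q_{s_0}=-\tfrac12(1-s_0)(2-s_0+s_0z^2)\le0 .$$

At $\lambda_2$ we have $q_{s_0}>0$ and $\beta_{s_1}\ge0$, so $B_1\le0$. Since $Z_2>0$, (11) is nonnegative.

At $\lambda_1$ we have $q_{s_0}<0$ and $\beta_{s_1}<0$, so $B_1>0$. Since $Z_1<-a$, (11) is negative. Hence $\partial_wD<0$. $\square$

### 4.2 Non-rectangular domains

**Lemma 7.** *Let $d\in\{2,3\}$, and fix a regular critical pair. Choose the sign of $\kappa_2$ so that*
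$$\mu:=-\frac{\partial_\delta D}{2\kappa_2\,w\,\partial_wD}>0 .$$
*For every $K$ and small $h$ there is a function $\ell$, supported in $W$, with*
$$\|M_h^T\ell\|_1\le C_K\,\varepsilon^{K+2-d}.$$
*Moreover $\ell=\ell_0\varphi+O(\varepsilon)$ where $k$ and $|Y-Y_*|$ are bounded.*

*Proof.* *Step 1: solvability in $k$.* Let $\mathcal E$ be the space of exponentially decaying sequences, and put
$$v(k)=\frac{\lambda_1^k}{\Phi_1(\lambda_1)}-\frac{\lambda_2^k}{\Phi_1(\lambda_2)} .$$
Both $\ell_0$ and $v$ belong to $\mathcal E$. We claim that $\widehat M^T\ell=r$ has a solution in $\mathcal E$, depending linearly on $r$, whenever $r\in\mathcal E$ and $\langle r,v\rangle=0$.

Let $\hat r(z)=\sum r(k)z^k$. The condition says that $\hat r/\Phi_1$ takes the same value $\theta$ at $\lambda_1$ and $\lambda_2$. So
$$\theta z+(\hat r-\theta\Phi_1)/\Lambda$$
is holomorphic near the closed unit disc. By (7), its Taylor coefficients solve the equation.

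For $(\delta,w)$ near the critical pair, $\widehat Mv=(D,0,0,\dots)$. Differentiate this identity and pair it with $\ell_0$. At the critical pair we obtain
$$\langle\ell_0,(\partial_\delta\widehat M)v\rangle=\partial_\delta D,\qquad\langle\ell_0,(\partial_w\widehat M)v\rangle=\partial_wD.\tag{12}$$

*Step 2: expansion.* Let $M_j(\xi)$ be the matrix, in the index $k$, that couples the equations at $Y$ to the unknowns at $Y+j$. Only finitely many $j$ occur. For $\ell=\varphi(Y)\phi(\xi)$ with $\phi$ sequence-valued, we have in the window
$$M_h^T\ell=\varphi(Y)\sum_j\varphi(j)\,M_j(\xi-\varepsilon j)^T\phi(\xi-\varepsilon j).$$
By (8) and Taylor's formula, the sum expands as $\sum_n\varepsilon^n\mathcal M_n\phi$. Each $\mathcal M_n$ is a differential operator in $\xi$ whose coefficients are polynomials with banded matrix values. The first two are
$$\mathcal M_0=\widehat M^T,\qquad\mathcal M_1=(\kappa\cdot\xi)\,(\partial_\delta\widehat M)^T-w\,(\partial_w\widehat M)^T\,\partial_{\xi_2}.$$
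No $\partial_{\xi_3}$ appears in $\mathcal M_1$, because the half-space operator contains $T_3$ only through $T_3+T_3^{-1}$.

Define the Gaussian
$$\mathcal G(\xi)=\exp\big(-\mu(\kappa\cdot\xi)^2-\xi_3^2\big)\le e^{-c|\xi|^2}.$$
By (12) and the choice of $\mu$, every scalar polynomial $p$ satisfies
$$\langle\mathcal M_1(p\,\mathcal G\ell_0),v\rangle=-w\,\partial_wD\;(\partial_{\xi_2}p)\,\mathcal G.\tag{13}$$

*Step 3: recursion.* We construct $\phi_0,\dots,\phi_K$, each equal to $\mathcal G$ times a polynomial with coefficients in $\mathcal E$, such that
$$\mathcal M_0\phi_n=-\sum_{i=1}^n\mathcal M_i\phi_{n-i}.\tag{14}$$
Take $\phi_0=\mathcal G\ell_0$. For $n=1$, the right side of (14) is orthogonal to $v$, by (13) with $p=1$. Step 1, applied to each polynomial coefficient, gives $\phi_1$.

For $n\ge2$, the pairing of the right side with $v$ is a polynomial times $\mathcal G$. By (13) we can cancel it by adding a suitable $p\,\mathcal G\ell_0$ to $\phi_{n-1}$. The earlier equations still hold, since $\mathcal M_0\ell_0=0$. Step 1 then gives $\phi_n$.

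For fixed $K$, finitely many fixed operators on $\mathcal E$ are involved, with bounded scalar coefficients. Hence
$$|\phi_n(\xi)(k)|\le Ce^{-ck-c|\xi|^2}$$
uniformly in $h$, and each derivative in $\xi$ satisfies a bound of the same form.

*Step 4: truncation.* Put $\ell=\varphi\sum_{n\le K}\varepsilon^n\phi_n$ for $0\le k\le\varepsilon^{-3/2}$ and $|Y-Y_*|\le\varepsilon^{-3/2}$, and put $\ell=0$ elsewhere. The truncation contributes $O(e^{-c/\varepsilon})$ to $\|M_h^T\ell\|_1$. By (14), the remaining terms are pointwise $O(\varepsilon^{K+1}e^{-ck-c|\xi|^2})$. Their sum over the grid is $O(\varepsilon^{K+2-d})$. $\square$

**Theorem 2.** *Let $d=3$, $R\ge2$ and $R'>0$, and let $\Omega$ be a bounded smooth domain.*

1. *For every $m$ there is $c_m>0$ such that, for all small $h$ and every admissible cycle,*
$$\mathcal C_h\ge c_mh^{-m},\qquad\mathcal S_h\ge c_mh^{-m}.$$
2. *Take any sequence of grids with $h\to0$ on which $M_h$ is invertible, and let $f=0$. For all $g$ outside a meagre subset of $C^\infty(\Gamma)$, the discrete solutions satisfy*
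$$\limsup_{h\to0}\,h^m\|u_h\|_\infty=\infty\quad\text{for every }m .$$

*Proof.* Lemmas 6 and 7 give $\ell$ with $\|M_h^T\ell\|_1\le Ch^m$, for any prescribed $m$. Choose an integer point $Y$ with $|Y-Y_*|\le1$. Let $G$ be the ghost point over $Y$ with $k=0$, so that $|\ell(G)|=1+O(\varepsilon)$.

Taking $M_hu=\mathbf 1_G$ in (9) gives the bound for $\mathcal C_h$. Taking $M_hu=r_X$ with $X=(k_0,Y)$, and using Lemma 5 with (9) and (10), gives the bound for $\mathcal S_h$.

For the second claim, note that distinct ghost points of the half-space have distinct projections. Otherwise they would differ by $\pm(\sigma_1,\sigma_2,0)$, which is not an integer vector. By the proof of Lemma 4, the projection $Q$ of $G$ is therefore at physical distance at least $ch$ from the projections of the other ghost points in $W$.

Choose a bump function $g_h$ that equals $1$ at $Q$, vanishes at those other projections, and satisfies $\|g_h\|_{C^n}\le C_nh^{-n}$. By (9), the corresponding discrete solutions grow faster than every power of $1/h$.

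So, for each $m$, the continuous seminorms $g\mapsto h^m\|u_h\|_\infty$ are not equicontinuous on the Fréchet space $C^\infty(\Gamma)$. By the Banach–Steinhaus theorem, they are pointwise bounded only on a meagre set. Take the union of these sets over $m\in\mathbb N$. $\square$

**Remark 1.** Theorem 2 excludes even an estimate $\|E_h^n\|\le h^{-p}(1-h^p)^n$ with $p$ fixed. This holds in every norm that is equivalent to the maximum norm up to powers of $h$. The theorems concern norms of powers of $E_h$, and we make no claim about its spectral radius on a fixed grid.

### 4.3 The same growth in 2D for aspect ratio three

**Theorem 3.** *Both conclusions of Theorem 2 hold for $d=2$ and $R=3$.*

*Proof.* The proof of Theorem 2 needs only a regular critical pair. Take $w=-1$. Then $\Lambda=(Z-6)(Z-3)$, so
$$\lambda_1=3-2\sqrt2,\qquad\lambda_2=\tfrac12(3-\sqrt5),\qquad\sigma_1=\tfrac9{13},\qquad\sigma_2=\tfrac2{13}.$$
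Formula (2) gives the following values, rounded to four decimals.

| $z$ | $\delta$ | $q_{s_0}(z)$ | $q_{t_0}(-z^2)$ | $q_{s_1}(z)$ | $q_{t_1}(-z^2)$ | $F(z)$ |
|---|---|---|---|---|---|---|
| $\lambda_1$ | 0.63 | 0.1149 | 0.6423 | 0.5543 | 0.8538 | 0.9088 |
| $\lambda_1$ | 0.65 | 0.1095 | 0.6383 | 0.5423 | 0.8494 | 0.8842 |
| $\lambda_2$ | 0.63 | 0.3303 | 0.5893 | 0.6835 | 0.8315 | 0.8966 |
| $\lambda_2$ | 0.65 | 0.3251 | 0.5848 | 0.6746 | 0.8263 | 0.8927 |

On $[0.63,0.65]$, each factor $q$ and each of its derivatives $\partial_tq$ and $\partial_zq$ is monotone in $\delta$, by (2). In particular $\Phi_1(\lambda_j)\neq0$, and $D$ has a zero $\delta_*$ in this interval.

Bounding numerators and denominators by their endpoint values gives these enclosures on the whole interval.

| $z$ | $A_1$ | $A_2$ | $B_1$ | $B_2$ |
|---|---|---|---|---|
| $\lambda_1$ | $[-2.1,-1.7]$ | $[-0.4,-0.2]$ | $[0.29,0.39]$ | $[-0.02,-0.01]$ |
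| $\lambda_2$ | $[-0.25,-0.15]$ | $[-0.55,-0.45]$ | $[-0.15,-0.10]$ | $[-0.09,-0.07]$ |

Expression (6) is below $-1$ at $\lambda_1$ and above $-0.3$ at $\lambda_2$. Hence $\partial_\delta D\ne0$ at $\delta_*$.

Expression (11) equals $-2B_1-3B_2\le-0.52$ at $\lambda_1$, and $B_1+3B_2\ge-0.42$ at $\lambda_2$. Hence $\partial_wD\ne0$ at $\delta_*$.

Finally, at $z=1/\lambda_2$ the four factors, in the order of the first table, lie in
$$[3.0,3.1],\qquad[-6.9,-6.7],\qquad[1.38,1.41],\qquad[-2.6,-2.4].$$
So $F(1/\lambda_2)>2$, whereas $F_*<1$. This is condition 3 of Definition 2. $\square$

## 5 Conclusions

For Dirichlet problems on grids of aspect ratio at least two, tuning the boundary relaxation cannot give the direct extension of the method of [5] mesh-independent convergence in the maximum norm. One orientation and one position of a flat boundary make the discretization singular. Every smooth closed boundary approaches this configuration along more and more cells as the grid is refined. In 3D, and in 2D at ratio three, the instability outgrows every power of the mesh size and destroys convergence for generic smooth data.

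An extension to such grids must therefore change the boundary equations themselves, for example the points at which the boundary condition is imposed. Our results do not apply to the equal-step grids tested in [5]. We have not determined the smallest unstable aspect ratio or the sharp growth rate in Theorem 1, and we have not treated Neumann conditions.
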